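\documentclass[aps,pre,twocolumn]{revtex4-2}
\usepackage{amsmath,amssymb}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\stmt}[2]{\par\smallskip{\bf #1.} {\it #2}\par\smallskip}
\newcommand{\pf}{{\it Proof.} }
\newcommand{\eop}{\hfill$\square$\par\smallskip}

\begin{document}
\title{Global synchronization and incoherence of identical Kuramoto oscillators with time-delayed positive and negative couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Identical phase oscillators with delayed sinusoidal coupling can settle into synchrony or incoherence, and the known boundaries of these regimes come from linearization. We find global boundaries for the model of Wu and Dhamala, in which one group attracts and another repels. Suppose that the groups share their initial distribution and history, and that every single phase carries less than half of a group. When the delays take only one nonzero value, an explicit inequality makes the order parameter decay exponentially from every such initial state, while the reverse inequality gives a stable coherent state. Neither the coupling nor the delay needs to be small. If the groups start from different distributions, the long-time mean square order parameter is at most a constant times their squared distance. When the delayed coupling times the delay is at most 2, a sign condition makes an open dense set of initial states synchronize, except possibly for the oscillators at one initial phase. For equal delays the sign condition is sharp in this range. For two arbitrary delays we obtain both global boundaries under explicit weak-coupling and nondegeneracy conditions.
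\end{abstract}
\maketitle

{\it Introduction.} Kuramoto's phase model~\cite{Kuramoto}, a descendant of Winfree's description of biological rhythms~\cite{Winfree}, is the standard setting in which to ask whether a population of oscillators will fall into step. For identical oscillators with instantaneous all-to-all coupling, the question has a global answer. Watanabe and Strogatz~\cite{WS} found a potential that changes monotonically along solutions and drives typical ones to synchrony or to incoherence. A time delay destroys this monotonicity.

Phase diagrams with delay have therefore been drawn from linear theory. Yeung and Strogatz~\cite{YS} found the regions where the uniform incoherent state is linearly stable, and the smaller regions where no coherent state is stable. Earl and Strogatz~\cite{ES} carried the criterion for coherent states over to networks. Hong and Strogatz~\cite{HS} treated attracting and repelling groups without delay. Wu and Dhamala~\cite{WD} combined the two ingredients and computed both families of boundaries when the two delays are equal and when the repulsion is instantaneous. M\'etivier and Gupta~\cite{MG} later analyzed the local bifurcation from incoherence, and Shu~\cite{Shu} proved decay for the linearized continuum model with a narrow Gaussian frequency distribution. Berner and colleagues~\cite{Berner} related the stability of nonuniform incoherent states to the second Fourier mode. Such states have also been examined with delay~\cite{TS,Inertia}.

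Linear theory does not say where a solution goes from a general initial state. Other attractors do occur: Yeung and Strogatz observed periodic and period-doubled order parameters in their bistable region. The nonlinear synchronization theorems of Choi and Pignotti~\cite{CP} and of Carty and colleagues~\cite{CCCP} allow unequal frequencies, but they assume short delays and initially concentrated phases. We know of no earlier theorem that gives an exact boundary of global attraction for these delayed populations, even in the Yeung--Strogatz model.

In this work, we prove such boundaries for identical oscillators with sinusoidal coupling. The exact statements concern groups with the same initial distribution and history, each phase carrying less than half of a group. Our main result (Theorem 4) is that the region without stable coherent states in Refs.~\cite{YS,WD} is, up to its boundary curve, exactly the region in which every such solution becomes incoherent. We also find the boundary of generic synchronization at moderate coupling (Theorem 2). It differs from the stability boundary of uniform incoherence. For two arbitrary delays we give sufficient criteria at any coupling, with extensions to groups that differ (Theorems 1 and 3). These criteria are exact under weak-coupling and nondegeneracy conditions (Theorem 5). The method joins the Watanabe--Strogatz potential to a frequency-domain argument of Popov's type~\cite{Popov}, a technique long used for phase-locked loops with delay~\cite{SP}.

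{\it Methods and results.} The model of Ref.~\cite{WD} with sinusoidal coupling is
\begin{align}
\dot\theta_i(t)=\omega_0&+\frac{k_1}{N_1}\sum_{j=1}^{N_1}\sin(\theta_j(t-\tau_1)-\theta_i(t))\nonumber\\
&+\frac{k_2}{N_2}\sum_{j=N_1+1}^{N}\sin(\theta_j(t-\tau_2)-\theta_i(t)),\label{model}
\end{align}
where $N=N_1+N_2$, $k_1=k>0$, $k_2=-ck<0$ and $\tau_1,\tau_2\ge0$. Put $\tau=\max(\tau_1,\tau_2)$ and, for real $\nu$,
\begin{equation}
G(\nu)=k_1e^{-i\nu\tau_1}+k_2e^{-i\nu\tau_2}=P(\nu)+iQ(\nu).
\end{equation}
We assume that $G$ is not constant. Its $n$th derivative is bounded by $L_n=|k_1|\tau_1^n+|k_2|\tau_2^n$. The coherent state $\theta_i=\Omega t$ is a solution when
\begin{equation}\label{freq}
\Omega=\omega_0+Q(\Omega).
\end{equation}
This equation has exactly one root if $L_1<1$.

We use the rotating variables $\zeta=e^{i(\theta-\omega_0t)}$ and the real inner product $\ip{x}{y}=\mathrm{Re}\,x\bar y$. Let $Z_j$ be the mean of $\zeta$ over group $j$, and let $g_j=k_je^{-i\omega_0\tau_j}$. Every oscillator obeys
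\begin{gather}
\dot\zeta=\ip{H}{i\zeta}\,i\zeta=\tfrac12(H-\bar H\zeta^2),\label{flow}\\
H(t)=g_1Z_1(t-\tau_1)+g_2Z_2(t-\tau_2).\nonumber
\end{gather}
All oscillators are therefore moved by one M\"obius map of the unit disc~\cite{WS,MMS},
\[
M_t(\zeta)=e^{i\chi(t)}\frac{\zeta-w(t)}{1-\bar w(t)\zeta},\qquad |w(t)|<1.
\]
An initial datum consists of two probability measures $\rho_j$ on the unit circle and two continuous histories $h_j:[-\tau,0]\to\mathbb C$ of the $Z_j$, with $h_j(0)=\int\zeta\,\dd\rho_j$. For $t\ge0$ we have $Z_j(t)=\int M_t\,\dd\rho_j$. This is a smooth delay equation on the M\"obius group, and its solutions are global because $H$ is bounded. Empirical measures give Eq.~(\ref{model}), and densities give its continuum limit.

A datum is {\it admissible} if neither measure has an atom of mass $\ge1/2$. Three or more distinct phases of equal weight in each group suffice. It is {\it matched} if $\rho_1=\rho_2$ and $h_1=h_2$, and we then drop the index $j$. Matched data include the description by a single density used in Ref.~\cite{WD}. For $\tau_1=\tau_2$ they also include every solution of the Yeung--Strogatz model with identical noiseless oscillators, at any $N$. In general we measure the mismatch by
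\[
D=D(\rho_1,\rho_2)=\sup_{\text{arcs }J}|\rho_1(J)-\rho_2(J)|.
\]
The {\it class} of an admissible measure $\rho$ is the invariant manifold of matched data $(M_*\rho,h)$, parametrized by the M\"obius map $M$ and the history $h$ with the uniform norm.

A solution {\it synchronizes} if there is a point $\zeta_*$ such that $|M_t(\zeta)-M_t(\zeta')|\to0$ exponentially for all $\zeta,\zeta'\ne\zeta_*$ on the circle. With distinct initial phases, at most one oscillator is left out. Without atoms, $|Z_j|\to1$. For admissible data, synchronization excludes $Z_j\to0$. We call the model {\it globally synchronizing} if an open dense subset of every class synchronizes. We call it {\it globally incoherent} if $Z\to0$ for every admissible matched datum.

We first derive three tools. We then treat (a) the coherent state and (b) the incoherent state, giving in each case a general criterion followed by explicit boundaries for a single delay. Part (c) gives the boundaries for two arbitrary delays.

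Averaging Eq.~(\ref{flow}) over the first group gives $\dot Z_1=A(t)H$, where $A$ is the average of the orthogonal projections onto the directions $i\zeta$. This real $2\times2$ matrix is symmetric with trace 1, and it is positive definite for admissible data. Since $A^2\le A$,
\begin{equation}\label{sector}
\ip{\dot Z_1-H}{\dot Z_1}\le0 .
\end{equation}
The Watanabe--Strogatz potential is
\[
V=-\int\log|M_t'|\,\dd\rho_1=\int\log\frac{|\zeta-w|^2}{1-|w|^2}\,\dd\rho_1 .
\]
Differentiating Eq.~(\ref{flow}) with respect to the initial point gives
\begin{equation}\label{Vdot}
\dot V=\ip{H}{Z_1}.
\end{equation}

For admissible data there are $m<1/2$ and $0<\delta\le1$ such that every disc of radius $\delta$ has $\rho_1$-mass at most $m$. We also have the identity
\begin{equation}\label{cluster}
|M_t(\zeta)+e^{i\chi}w|=\frac{1-|w|^2}{|\zeta-w|}\le2 .
\end{equation}
Splitting the integrals at $|\zeta-w|=\delta$ gives
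\begin{gather}
\log\frac{\delta^2}{2(1-|w|)^{1-2m}}\le V\le\log\frac{2}{1-|w|},\label{Vbound}\\
|Z_1|\ge|w|-2m-(1-|w|^2)/\delta .\label{Zbound}
\end{gather}
For $|e|=1$, the function $\ip{e}{M(\zeta)}$ takes values in $[-1,1]$ and its superlevel sets are arcs. Integrating over the levels gives, for every $M$,
\begin{equation}\label{mismatch}
\Big|\int M\,\dd\rho_1-\int M\,\dd\rho_2\Big|\le2D .
\end{equation}

The right side of Eq.~(\ref{Vdot}) has no fixed sign. Its time integral can nevertheless be controlled by adding a multiple of (\ref{sector}). Define
\[
q(\nu)=(\nu-\omega_0)\,(\nu-\omega_0-Q(\nu)).
\]
We say that condition $(F_\pm)$ holds if, for some $\mu>0$,
\begin{equation}\label{F}
F(\nu):=\pm P(\nu)+\mu q(\nu)>0\quad\text{for all real }\nu .
\end{equation}

\stmt{Lemma 1}{Under $(F_\pm)$ there are $\epsilon,C>0$, depending only on $\omega_0,k_j,\tau_j$, such that every solution satisfies, for $t\ge s\ge2\tau$,
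\[
\pm[V(t)-V(s)]\ge\epsilon\int_s^t|Z_1|^2-C-CD^2(t-s).
\]}

\pf Write $\cG y(t)=g_1y(t-\tau_1)+g_2y(t-\tau_2)$ and
\[
B[y]=\pm\ip{\cG y}{y}+\mu\ip{\dot y-\cG y}{\dot y}.
\]
The operator $\cG$ multiplies $e^{iut}$ by $G(\omega_0+u)$, so $B[e^{iut}]=F(\omega_0+u)$. Since $F$ is positive and grows quadratically, $F(\omega_0+u)\ge2\epsilon(1+u^2)$ for some $\epsilon>0$.

Let $y$ equal $Z_1$ on $[s-\tau,t]$, fall linearly to zero on the two adjacent unit intervals, and vanish elsewhere. By Parseval's identity,
\[
\int_{\mathbb R}B[y]\ge2\epsilon\int_{\mathbb R}(|y|^2+|\dot y|^2).
\]
On $[s,t]$ we have $B[y]=B[Z_1]$. Elsewhere $B[y]$ is supported on a set of length $\tau+2$. It is uniformly bounded there, because $|Z_1|\le1$ and $|\dot Z_1|\le|k_1|+|k_2|$ after time $\tau$. Hence
\[
\int_s^tB[Z_1]\ge2\epsilon\int_s^t(|Z_1|^2+|\dot Z_1|^2)-C.
\]
By (\ref{mismatch}), $H=\cG Z_1+R$ with $|R|\le2|k_2|D$. Equations (\ref{sector}) and (\ref{Vdot}) give
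\[
\pm\dot V\ge B[Z_1]+\ip{R}{\pm Z_1-\mu\dot Z_1}.
\]
The last term is at least $-\epsilon(|Z_1|^2+|\dot Z_1|^2)-(1+\mu^2)|R|^2/4\epsilon$. Integration completes the proof. \eop

Each class contains an incoherent measure, meaning one with $Z=0$, and it is unique up to rotation. This is the conformal barycenter of Douady and Earle~\cite{DE}; see also Ref.~\cite{CEM}. Indeed, by (\ref{Vbound}), $V$ has a minimum as a function of $M$. There (\ref{Vdot}) must vanish for every constant field $H$, so $Z=0$. For uniqueness, every M\"obius map is, up to rotation, the time-one map of (\ref{flow}) with constant $H$. Along that flow $\ip{H}{Z}$ has derivative $\ip{AH}{H}$, which is positive unless $H=0$.

We may thus label a class by its incoherent measure $\rho$. At this measure put
\[
d=\det A=\tfrac14\Big(1-\Big|\int\zeta^2\dd\rho\Big|^2\Big)\in(0,\tfrac14].
\]
Every such value of $d$ occurs, both for four equal atoms at the corners of a rectangle and for the uniform measure on two opposite arcs. The linearized equation for $Z$ is $\dot y=A\cG y$. Its characteristic function is
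\begin{gather}
\Delta_d(\lambda)=\lambda^2-\lambda a(\lambda)+d\,[a(\lambda)^2+b(\lambda)^2],\label{char}\\
a=\sum_j(\mathrm{Re}\,g_j)e^{-\lambda\tau_j},\qquad b=\sum_j(\mathrm{Im}\,g_j)e^{-\lambda\tau_j}.\nonumber
\end{gather}
The uniform state of Refs.~\cite{YS,WD} has $d=1/4$. We call a characteristic function {\it stable} if all its zeros have negative real part.

\stmt{Lemma 2}{(1) If $\Delta_d$ is stable, then $Z\to0$ on a neighborhood of the incoherent state in its class. Every solution of that class with $Z\to0$ converges exponentially. (2) If $\Delta_d$ has a zero with positive real part, then $Z\to0$ only on a meager subset of the class.}

\pf Factor out rotations by using the state $x=(w,e^{-i\chi}[h-h(0)])$, where $w,\chi$ now describe the map that carries $\rho$ to the current measure. The time-$\tau$ map $S$ is $C^1$ on this open subset of a Banach space, and $S(0)=0$. If $Z\to0$, then (\ref{Zbound}) keeps $w$ away from the unit circle, and uniqueness of the incoherent measure gives $x\to0$.

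At $w=0$ the derivative of $e^{-i\chi}Z$ with respect to $w$ is $-2A$, so $e^{-i\chi}h$ is a local coordinate. In this coordinate $S'(0)$ is the time-$\tau$ map of $\dot y=A\cG y$. That map is compact, and its nonzero spectrum consists of the numbers $e^{\lambda\tau}$ with $\Delta_d(\lambda)=0$~\cite{HVL}. In case (1) its spectral radius is less than 1, which proves the claim.

For (2), we first show that $S'(x)$ has dense range at every $x$. It suffices to do so before factoring out rotations. On $[0,\tau]$ the variations $\xi\in\mathbb R^3$ of $M$ and $y$ of $Z$ satisfy
\[
\dot\xi=E_0\xi+E_1\cG y,\qquad y=E_2\xi .
\]
The matrices are continuous in $t$, $E_2$ is $C^1$, and $E_2E_1=A(t)$ is invertible. Prescribe $\xi(\tau)$ and a $C^1$ function $y$ on $[0,\tau]$ with $y(\tau)=E_2(\tau)\xi(\tau)$. Such targets are dense. Solve the ordinary differential equation
\[
\dot\xi=E_0\xi+E_1f,\quad f=A^{-1}[\dot y-(\dot E_2+E_2E_0)\xi]
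\]
backward from $\tau$. Then $E_2\xi=y$ on $[0,\tau]$.

The longest delay has a nonzero coefficient in $\cG$, so $\cG y=f$ can be solved backward in steps for a piecewise continuous history on $[-\tau,0)$. Approximate this history in $L^1$ by continuous ones that end at $y(0)$, keeping $\xi(0)$ fixed. By Gronwall's inequality their images converge uniformly to the target. Thus $S'(x)$ has dense range, and so does $(S^n)'(x)$.

Now split the space into the spectral subspaces of $S'(0)$ with moduli $>1$ and $\le1$, writing $x=x_u+x_c$. Choose norms in which $S'(0)$ expands $x_u$ by at least $r_1$ and $x_c$ by at most $r_2$, where $r_1>r_2>1$, and use their maximum. Take a closed ball $U$ about 0 on which $\|S'-S'(0)\|\le(r_1-r_2)/3$. If two orbits remain in $U$ and their difference lies in the open cone $\|x_u\|>\|x_c\|$, the difference stays in the cone and grows geometrically. This is impossible.

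Consider the closed set $W_n$ of points whose iterates lie in $U$ from step $n$ on. If $x$ were interior to $W_n$, dense range would give a vector $v$ with $(S^n)'(x)v$ in the cone. The orbits of $x$ and $x+sv$, for small $s>0$, would contradict the preceding paragraph. So each $W_n$ is nowhere dense, and their union contains every orbit that tends to 0. \eop

\stmt{Lemma 3}{(1) If $P(\omega_0)>0$, then $\Delta_d$ has a positive zero for small $d$. (2) If $\lambda-a(\lambda)$ is stable, so is $\Delta_d$ for small $d>0$. This applies when $P(\omega_0)<0$ and $L_1\le1$. (3) Under $(F_+)$ or $(F_-)$, $\Delta_d$ has no zero on the imaginary axis for $0<d\le1/4$.}

\pf Note that $a(0)=P(\omega_0)$, and that the zeros with $\mathrm{Re}\,\lambda\ge0$ are bounded uniformly in $d$.

(1) The function $\Delta_0=\lambda(\lambda-a)$ is negative at some $\lambda>0$. The same holds for small $d$, while $\Delta_d\to+\infty$ as $\lambda\to+\infty$.

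(2) Stability forces $a(0)<0$, and the only zero of $\Delta_0$ with $\mathrm{Re}\,\lambda\ge0$ is a simple zero at 0. It moves to $d|G(\omega_0)|^2/a(0)+O(d^2)<0$. If $a(0)<0$ and $L_1\le1$, then $|\lambda-a(0)|>|\lambda|\ge|a(\lambda)-a(0)|$ for $\mathrm{Re}\,\lambda\ge0$, so $\lambda-a(\lambda)$ is stable.

(3) A zero $iu$ gives a nonzero solution $y=y_+e^{iut}+y_-e^{-iut}$ of $\dot y=A\cG y$. The mean of $\ip{\cG y}{y}=\ip{A^{-1}\dot y}{y}$ is zero, and $\ip{\dot y-\cG y}{\dot y}\le0$ as in (\ref{sector}). So the mean of $B[y]$ is nonpositive, contrary to (\ref{F}). \eop

{\it (a) Global analysis of the coherent state.} We begin with arbitrary delays.

\stmt{Theorem 1}{Under $(F_+)$, every admissible matched solution either synchronizes or has $Z\to0$, and the model is globally synchronizing. If an admissible matched datum $(\rho,h)$ synchronizes, then so does every datum, matched or not, for which $D(\rho_j,\rho)$ and $\|h_j-h\|$ are small enough for $j=1,2$.}

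\pf Put $z_0=(1-2m)/2$. By (\ref{Vbound}) and (\ref{Zbound}), there is $V_0=V_0(m,\delta)$ such that $V\ge V_0$ implies $|Z_1|\ge z_0$. Suppose that, for some $s\ge2\tau$,
\begin{equation}\label{trap}
V(s)>V_0+C,\qquad CD^2\le\epsilon z_0^2/2 .
\end{equation}
As long as $V\ge V_0$, Lemma 1 gives
\[
V(t)\ge V(s)-C+\epsilon z_0^2(t-s)/2>V_0 .
\]
This bound therefore holds for all $t\ge s$, and $1-|w|\le2e^{-V}$ decays exponentially. Differentiating $M_t(w(t))=0$ gives $|\dot w|=|H|(1-|w|^2)/2$, so $w$ converges to a point $\zeta_*$ of the circle. By (\ref{cluster}), the solution synchronizes.

Consider a matched solution. If $\int^\infty|Z|^2$ is finite, then $Z\to0$ because $\dot Z$ is bounded. Otherwise Lemma 1 gives $V\to\infty$, and (\ref{trap}) holds for large $s$. This proves the dichotomy.

Near a synchronizing matched datum, $m$ and $\delta$ can be chosen uniformly, and $V(s)$ is continuous in the datum for fixed $s$. Both statements hold within the class. They also hold for the perturbations in the theorem, by (\ref{mismatch}) and Gronwall's inequality. Taking $s$ large, we see that (\ref{trap}) persists. This proves openness and the last assertion.

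Finally, $P(\omega_0)=F(\omega_0)>0$. By parts (1) and (3) of Lemma 3 and Rouch\'e's theorem, $\Delta_d$ has a zero with positive real part for every $d\in(0,1/4]$. Lemma 2 and Baire's theorem give density. \eop

We now consider three scenarios with a single delay: (i) $\tau_1=\tau_2=\tau$; (ii) $\tau_1=\tau$, $\tau_2=0$; and (iii) $\tau_1=0$, $\tau_2=\tau$. The first two are those of Ref.~\cite{WD}. In each, $G=K_0+Ke^{-i\nu\tau}$, where $(K_0,K)$ is $(0,(1-c)k)$, $(-ck,k)$ and $(k,-ck)$, respectively. Put $c_*=-K_0/|K|$.

If $|c_*|>1$, then $P$ is bounded away from zero. Since $q$ is bounded below, (\ref{F}) holds with small $\mu$. This gives $(F_-)$ in (ii) when $c>1$, and $(F_+)$ in (iii) when $c<1$, for all $k$ and $\tau$. For $|c_*|\le1$ we define
\begin{gather*}
\kappa=|K|\tau,\qquad\gamma=\arccos c_*,\\
\alpha=\arccos(\mathrm{sgn}(K)\cos\omega_0\tau).
\end{gather*}
Then $P(\omega_0)=|K|(\cos\alpha-\cos\gamma)$.

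\stmt{Theorem 2}{In scenarios (i)--(iii) with $|c_*|\le1$, condition $(F_+)$ holds, and the model is globally synchronizing, if
\begin{equation}\label{syncregion}
\alpha<\gamma\quad\text{and}\quad\kappa\le2 .
\end{equation}
It is not globally synchronizing if $\alpha>\gamma$, provided that $\kappa<\pi$ in (i), $\kappa\le\pi/2$ in (ii), or $\kappa\le1$ in (iii). In (i), for any $\kappa$, some $\Delta_d$ with $0<d\le1/4$ is stable if and only if
\begin{equation}\label{someinc}
-\pi<K\tau\cos\omega_0\tau<0 .
\end{equation}}

\pf Take $\mu=\tau$. Since $P'=\tau Q$,
\[
(P+\tau q)'=\tau(\nu-\omega_0)(2-Q'(\nu)).
\]
As $|Q'|\le\kappa\le2$, the minimum of $P+\tau q$ is $P(\omega_0)>0$. This proves the first assertion.

In (i), $\Delta_d=(\lambda-\sigma_+e^{-\lambda\tau})(\lambda-\sigma_-e^{-\lambda\tau})$, where $\sigma_++\sigma_-=K\cos\omega_0\tau$ and $\sigma_+\sigma_-=dK^2$. We use the known criterion~\cite{YS} that $\lambda-\sigma e^{-\lambda\tau}$ is stable exactly when $0<|\sigma|\tau<|\arg\sigma|-\pi/2$, with $|\arg\sigma|\le\pi$. Stability thus requires $-\pi/2<\tau\,\mathrm{Re}\,\sigma_\pm<0$, which gives (\ref{someinc}). Conversely, the choice $d=\frac14\cos^2\omega_0\tau$ gives $\sigma_\pm=\frac12K\cos\omega_0\tau$, which meets the criterion under (\ref{someinc}).

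By Lemma 2, the second assertion follows once some $\Delta_d$ is stable. In (i) this is (\ref{someinc}). In (iii) it is Lemma 3(2), since $L_1=\kappa$. In (ii), $a=k(e^{-\lambda\tau}\cos\alpha-c)$ with $\cos\alpha<c$. A root of $\lambda=a(\lambda)$ with $\mathrm{Re}\,\lambda\ge0$ would have $|\mathrm{Im}\,\lambda|\tau\le\pi/2$. Then $0\le\mathrm{Re}\,e^{-\lambda\tau}\le1$, so $\mathrm{Re}\,a<0$, a contradiction. Lemma 3(2) applies again. \eop

In (i) and (ii), the linear boundary of the uniform incoherent state is $\alpha=\gamma+\frac12\kappa\sin\gamma$~\cite{WD}. Theorem 2 shows that instability of this state does not imply generic synchronization. For example, take (i) with $K\tau=2$ and $\omega_0\tau=2\pi/3$. The uniform state is unstable, but the four phases $\pm\pi/12$, $\pi\pm\pi/12$ have $d=1/16$ and attract a neighborhood in their class.

We also need the local stability of a coherent state of Eq.~(\ref{model}). With $\beta_j=k_j\cos\Omega\tau_j$, its characteristic function is
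\begin{equation}\label{cohchar}
(\lambda+P(\Omega))^{N-1}\Big[\lambda+\sum_j\beta_j(1-e^{-\lambda\tau_j})\Big].
\end{equation}
For $\mathrm{Re}\,\lambda\ge0$ we have $|1-e^{-\lambda\tau_j}|\le\tau_j|\lambda|$. So if $L_1<1$, the only zero of the bracket in this half-plane is a simple zero at 0. For a single delay the same holds whenever $\beta=K\cos\Omega\tau$ exceeds $-1/\tau$. The same bound covers $\beta<0$, and for $\beta\ge0$ a zero must satisfy $|\lambda+\beta|\le\beta$.

In either case suppose that $P(\Omega)>0$. Modulo a common phase shift, the linearized time-$\tau$ map has spectral radius less than 1. The coherent state therefore attracts all nearby data. For $N_1=N_2\ge3$ these include admissible matched data, so the model is not globally incoherent.

{\it (b) Global analysis of the incoherent state.} Again we begin with arbitrary delays.

\stmt{Theorem 3}{Under $(F_-)$, $Z\to0$ exponentially for every admissible matched datum. Every admissible datum satisfies
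\begin{equation}\label{avg}
\limsup_{T\to\infty}\frac1T\int_0^T(|Z_1|^2+|Z_2|^2)\,\dd t\le C'D^2,
\end{equation}
where $C'$ depends only on $\omega_0,k_j,\tau_j$.}

\pf By (\ref{Vbound}), $V$ is bounded below. Lemma 1 and (\ref{mismatch}) then give (\ref{avg}). For matched data Lemma 1 gives $\int^\infty|Z|^2<\infty$, so $Z\to0$ throughout every class. By Lemma 2(2), $\Delta_d$ has no zero with positive real part. By Lemma 3(3) it is stable, and Lemma 2(1) gives exponential decay. \eop

Suppose that all initial phases are drawn independently from one distribution without atoms, however concentrated, and that $N_1,N_2\ge3$. The Dvoretzky--Kiefer--Wolfowitz inequality~\cite{DKW} shows that the right side of (\ref{avg}) has expectation $O(N_1^{-1}+N_2^{-1})$.

Exact decay cannot hold for all unmatched data. If $Z_1$ and $Z_2$ both tend to zero, (\ref{Zbound}) gives a limit point of $M_t$ that makes both measures incoherent. Their conformal barycenters must then coincide.

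We now come to the main result.

\stmt{Theorem 4}{In scenarios (i)--(iii) with $|c_*|\le1$, and for every $\kappa>0$, condition $(F_-)$ holds if
\begin{equation}\label{incregion}
\alpha>\gamma+\kappa\sin\gamma .
\end{equation}
The model is then globally incoherent, and (\ref{avg}) holds. If $\alpha<\gamma+\kappa\sin\gamma$, a stable coherent state exists and the model is not globally incoherent.}

\pf Choose the sign in $x=\alpha\pm(\nu-\omega_0)\tau$ so that $Ke^{-i\nu\tau}=|K|e^{\mp ix}$, and put $v=\alpha-x$. Then
\[
P=|K|(\cos x-c_*),\qquad\tau^2q=v(v-\kappa\sin x).
\]
Equation (\ref{freq}) becomes $\psi(x)=\alpha$, where $\psi(x)=x+\kappa\sin x$.

If $\alpha<\psi(\gamma)$, this equation has a root $x\in[0,\gamma)$. There $P>0$. Also $\psi'(x)>0$, because $\psi$ is concave on $[0,\pi]$ and $\psi(x)<\psi(\gamma)$. Since $\psi'(x)=1+\tau K\cos\Omega\tau$, the discussion after (\ref{cohchar}) proves the second assertion.

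Now assume (\ref{incregion}), so that
\begin{equation}\label{between}
\psi(\gamma)<\alpha<2\pi-\psi(\gamma).
\end{equation}
The number $n=1+\kappa c_*$ is positive. This is clear for $c_*\ge0$. For $c_*<0$, the bound $\psi(\gamma)<\pi$ gives $\kappa|c_*|<(\pi-\gamma)\cot(\pi-\gamma)<1$. Take $\mu=\tau/n$. We must show that
\[
\Phi:=\frac{F}{|K|}=c_*-\cos x+\frac{v(v-\kappa\sin x)}{\kappa n}>0 .
\]
The substitution $(x,v,\alpha)\mapsto(2\pi-x,-v,2\pi-\alpha)$ preserves $\Phi$ and (\ref{between}), so we may assume $v\ge0$. Then $x<2\pi-\gamma$. Adding a nonnegative multiple of $2\pi$ to $x$ at fixed $v$ does not change $\Phi$. It therefore suffices to treat
\[
-\gamma\le x<2\pi-\gamma,\quad v\ge0,\quad v+x>\psi(\gamma).
\]

First let $x\le\gamma$, and put $s=\gamma-x$. Then $\sin\gamma-\sin x\ge c_*s$, so
\[
v>\kappa\sin\gamma+s,\qquad v-\kappa\sin x>ns .
\]
The last term of $\Phi$ thus exceeds $s\sin\gamma+s^2/\kappa$. On the other hand, since $-c_*<1/\kappa$,
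\begin{align*}
\cos x-c_*&=\sin\gamma\sin s-c_*(1-\cos s)\\
&\le s\sin\gamma+s^2/2\kappa .
\end{align*}
Hence $\Phi>0$.

Next let $x>\gamma$, so that $c_*-\cos x>0$. We may assume $0<v<\kappa\sin x$, since otherwise the last term of $\Phi$ is nonnegative. Then $x<\pi$. Put $s=x-\gamma$ and $p=(\sin\gamma+\sin x)/2$. Concavity of the sine gives
\[
c_*-\cos x\ge sp,\qquad\sin x-\sin\gamma\le c_*s .
\]
So it suffices to show that $v(\kappa\sin x-v)<\kappa nsp$.

From $v>\kappa\sin\gamma-s$ we get $\kappa\sin x-v<ns$. This settles the case $v\le\kappa p$. If $v>\kappa p$, then
\[
\kappa\sin x-v<\tfrac12\kappa(\sin x-\sin\gamma)<\tfrac12ns,
\]
while $v<\kappa\sin x\le2\kappa p$. The product is again less than $\kappa nsp$. \eop

In scenario (ii) with $0<c<1$, inequality (\ref{incregion}) says that, for some integer $l$,
\[
|\omega_0\tau-(2l+1)\pi|<\pi-\arccos c-k\tau\sqrt{1-c^2}.
\]
In scenario (i) with $K>0$ it reads $|\omega_0\tau-(2l+1)\pi|<\pi/2-K\tau$, and for $K<0$ one replaces $2l+1$ by $2l$ and $K$ by $|K|$. These are the dark regions in the stability diagrams of Refs.~\cite{WD,YS}. Inside them, no admissible matched solution can sustain a nonzero order parameter, whether steady, periodic or chaotic.

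{\it (c) Boundaries for two arbitrary delays.} Assume $L_1<1$, and let $\Omega$ be the root of Eq.~(\ref{freq}). Put $\ell=|\Omega-\omega_0|$ and $\eta=1-L_1-L_2\ell/2$.

\stmt{Theorem 5}{Suppose that $\eta>0$, that $P(\omega_0)P(\Omega)\ne0$, and that, with $r=(1+L_1)/\eta$,
\begin{equation}\label{nondeg}
\max(|P(\omega_0)|,|P(\Omega)|)>r^2L_2\ell^2 .
\end{equation}
The model is globally synchronizing if and only if $P(\omega_0)$ and $P(\Omega)$ are both positive. It is globally incoherent if and only if both are negative.}

\pf Suppose that $p=\pm P$ is positive at both points. We verify $(F_\pm)$, after which Theorems 1 and 3 apply. Translate, and if necessary reflect, the frequency axis so that the two points become $x=0$ and $x=\ell$, with $p(0)\le p(\ell)$. Then $q=x(x-\ell)n(x)$, where
\[
n=1-\int_0^1Q'(\Omega+s(\nu-\Omega))\,\dd s .
\]
Since $|n-1|\le L_1$ and $|n'|\le L_2/2$, we have for all real $x$
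\begin{gather*}
q\ge\eta x(x-x_1),\qquad x_1=n(0)\ell/\eta\in[\ell,r\ell],\\
p\ge\tilde p(x):=p(0)+p'(0)x-L_2x^2/2 .
\end{gather*}
If $\ell=0$, any large $\mu$ works. Otherwise $\ell p'(0)\ge p(\ell)-p(0)-L_2\ell^2/2$, and so
\[
\tilde p(x_1)\ge p(\ell)-r^2L_2\ell^2>0 .
\]
Choose $\mu\eta=L_2/2+[p(0)+\tilde p(x_1)]/x_1^2$. Then
\[
p+\mu q\ge p(0)(1-x/x_1)^2+\tilde p(x_1)(x/x_1)^2>0 .
\]

We turn to necessity. If $P(\omega_0)>0$, Lemmas 3(1) and 2(2) rule out global incoherence. So does $P(\Omega)>0$, by (\ref{cohchar}). If $P(\omega_0)<0$, Lemmas 3(2) and 2(1) rule out global synchronization.

It remains to show that $P(\Omega)<0$ also rules it out. A synchronizing matched solution without atoms has $|Z|\to1$. Whenever $|Z|\to1$, the matrix $A(t)$ approaches the projection onto $iZ$. The phase $\Theta=\arg Z+\omega_0t$ then satisfies
\[
\dot\Theta(t)=\omega_0+\sum_jk_j\sin(\Theta(t-\tau_j)-\Theta(t))+o(1).
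\]
Subtracting Eq.~(\ref{freq}) gives
\[
\limsup|\dot\Theta-\Omega|\le L_1\limsup|\dot\Theta-\Omega| .
\]
Hence $\dot\Theta\to\Omega$, and $\dot V\to P(\Omega)$ by (\ref{Vdot}). Since $V$ is bounded below, $P(\Omega)\ge0$. \eop

To see the scope of the hypotheses, fix $c,\tau_1,\tau_2$ and a compact interval of $\omega_0$ on which $P$ has only simple zeros. At each point of the interval, $|P|$ or $|P'|$ exceeds a fixed multiple of $k$. The left side of (\ref{nondeg}) is therefore at least a constant times $k\ell$ for small $k$. The right side is $O(k\ell^2)$, and $\ell\le(1+c)k$. So for small $k$, Theorem 5 covers the whole interval except the boundaries $P(\omega_0)=0$ and $P(\Omega)=0$.

For example, take $c=2$, $\tau_1=5$ and $\tau_2=1$. At $\nu=\pi/2$ we have $P=0$, $P'=-3k$ and $Q=k$. Let $k$ be small and $\omega_0$ close to $\pi/2$. The model is globally synchronizing for $\omega_0<\pi/2-k$, although repulsion is twice as strong as attraction. It is globally incoherent for $\omega_0>\pi/2$. In between, $P(\Omega)<0<P(\omega_0)$. The proof then shows that, in a class without atoms and with small $d$, all solutions outside a meager set have neither $Z\to0$ nor $|Z|\to1$.

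{\it Conclusions and discussion.} We have obtained global boundaries for identical Kuramoto oscillators with delayed attraction and repulsion. For a single delay and admissible matched data, incoherence attracts every solution up to the curve on which a stable coherent state appears. At moderate coupling, generic synchronization ends where the first nonuniform incoherent state becomes stable, which is before the uniform one does. With two different delays, the two boundaries can enclose a region in which neither outcome occurs for typical solutions of some classes.

Our sharp statements exclude the boundary curves themselves, and for unmatched groups the results are informative only when the mismatch is small. We have not excluded one exceptional initial phase in a synchronizing finite system. It remains open whether $\alpha<\gamma$ implies generic synchronization for all $\kappa$ when the delays are equal, and what the exact global boundaries are for two different nonzero delays at strong coupling.

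\end{document}
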